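\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\nrm}[1]{|\!|\!|{#1}|\!|\!|}
\newcommand{\inp}[2]{\langle {#1},\,{#2}\rangle}
\newcommand{\C}{\mathbb{C}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\Poly}{\mathbb{P}_m(\C^{n\times n})}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\Eb}{\mathrm{E}}
\newcommand{\Gb}{\mathrm{G}}
\newcommand{\Zb}{\mathrm{Z}}
\newcommand{\lam}{\lambda}
\newcommand{\lb}{\overline{\lambda}{}}
\newcommand{\ep}{\epsilon}
\newcommand{\xt}{\widetilde{x}}
\newcommand{\re}{\mathsf{re}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\eproof}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Backward errors for palindromic matrix polynomials by duality}
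\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We give a short proof of closed formulas for the structured backward error of an approximate finite eigenpair of a complex $*$-palindromic or $*$-anti-palindromic matrix polynomial, $*\in\{T,H\}$. Perturbations are measured by the root sum of squares of the Frobenius norms, or of the spectral norms, of their coefficients. One duality argument covers the four structures, both norms and every degree $m\geq1$. It needs no dilation theorem, and it yields all minimal perturbations. The formulas are those of Adhikari's backward error theorems, except in some cases where we show that the earlier formulas are false and replace them by the exact values.

\medskip
\noindent{\bf Keywords.} Palindromic matrix polynomial, structured backward error, dual norm, trace norm

\medskip
\noindent{\bf AMS subject classification:} 65F15, 65F35, 15A18, 15A60.

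\section{Introduction}

Let $\Poly$, $m\geq 1$, be the space of polynomials $\Pb(z)=\sum_{j=0}^m z^jA_j$ with $A_j\in\C^{n\times n}$. A pair $(\lam,x)\in\C\times\C^n$ with $x\neq0$ is an eigenpair of $\Pb$ when $\Pb(\lam)x=0$. A computed pair leaves a residual $r:=-\Pb(\lam)x$, and its backward error is the size of the smallest polynomial $\Eb$ with $\Eb(\lam)x=r$; see Tisseur \cite{Tis}. Palindromic polynomials, which occur in the vibration analysis of rail tracks, have a spectral symmetry that a general $\Eb$ destroys \cite{MMMM}. For them one requires $\Eb$ to have the structure of $\Pb$, and obtains the \emph{structured} backward error.

The main results of Adhikari \cite[Theorems 3.2 and 3.6]{Adh} are formulas for this quantity in the Frobenius and spectral norms. Their proof changes basis, solves least squares problems for the first row and column of each coefficient, and fills in the remaining block by the Davis--Kahan--Weinberger dilation theorem \cite{DKW}. It branches according to the structure, the norm, the parity of $m$ and the position of $\lam$. Adhikari and Alam \cite{AA} take the same route for other structures. Li, Lin and Wang \cite{LLW} obtain computable formulas and bounds for the four palindromic structures, and Ahmad \cite{Ahm} treats nonlinear palindromic problems in the Frobenius norm. The different problem in which only $\lam$ is prescribed is studied in \cite{BKMS}.

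Here we work with the adjoint of the map $\Eb\mapsto\Eb(\lam)x$. It sends a vector $y$ to a structured polynomial $\Gb_y$ whose coefficients are, in suitable orthonormal bases, $2\times2$ matrices with a zero corner. For such a matrix the square of the trace norm is as easy to compute as the square of the Frobenius norm. In both cases the squared dual norm of $\Gb_y$ turns out to be a \emph{quadratic form} in $y$, and the squared backward error is the value at $r$ of the inverse form. Differentiating one inequality shows that the extremal polynomial satisfies $\Eb(\lam)x=r$. Thus we need no matrix completion, no separate existence theorem and no distinction between degrees or positions of $\lam$. The only tools are the singular value decomposition and the Cauchy--Schwarz inequality.

The theorems of \cite{Adh} cannot be proved exactly as printed. Their spectral norm formulas fail in general when $|\lam|\notin\{0,1\}$, and their formulas for palindromic polynomials of even degree fail in general in both norms. We prove the exact formulas for all four structures, all $m,n\geq1$, all $\lam\in\C$ and all unit vectors $x$, in the two norms of \cite{Adh}. Every valid case of those theorems is therefore included, and we give counterexamples to the two invalid families of formulas.

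The ingredients have precedents. Duality for minimum norm problems is classical \cite{Lue}. The closest use of it that we know is Karow's description, by support functions and dual norms, of the planar sets $\{y^H\Delta x\}$ swept out by structured matrices $\Delta$ of norm at most one \cite{Kar}. Grcar \cite{Grc} uses trace norms of rank two matrices to estimate least squares condition numbers. The equality case that we use to list the minimal perturbations is the known subdifferential of the trace norm \cite{Wat}. Our contribution is the proof obtained from the quadratic identity (\ref{eq:q}). We have not compared our closed forms term by term with those of \cite{LLW}, and we claim no priority for them.

Section~\ref{sec:prelim} fixes the structures and the norms. Section~\ref{sec:main} proves the formulas and then describes the minimal perturbations. Section~\ref{sec:compare}, which is not needed for the proofs, compares the results with \cite{Adh}.

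\section{Palindromic matrix polynomials and dual norms}\label{sec:prelim}

Fix $*\in\{T,H\}$ and $\ep\in\{1,-1\}$. Here $A^T$ is the transpose and $A^H$ the conjugate transpose; for a scalar, $c^T=c$ and $c^H=\overline c$. Put
$$\St:=\{\Pb\in\Poly:\ A_{m-j}=\ep A_j^*,\ j=0:m\}.$$
The elements of this real vector space are called $*$-palindromic if $\ep=1$ and $*$-anti-palindromic if $\ep=-1$. We write $E_j,G_j,Z_j$ for the coefficients of polynomials $\Eb,\Gb,\Zb$. For $M\in\{F,2\}$, $\Pb\in\St$ and $\|x\|_2=1$, the structured backward error is
$$\eta_M^\St(\lam,x,\Pb):=\min\{\nrm{\Eb}_M:\ \Eb\in\St,\ \Eb(\lam)x=r\},\qquad
\nrm{\Eb}_M:=\Big(\sum_{j=0}^m\|E_j\|_M^2\Big)^{1/2},$$
where $r=-\Pb(\lam)x$. A polynomial attaining the minimum is a \emph{minimal perturbation}. We do not need $\Pb$ to be regular.

Vectors, matrices and polynomials carry the real inner products
$$\inp{u}{v}:=\re(v^Hu),\qquad \inp{A}{B}:=\re\,\mathrm{tr}(B^HA),\qquad \inp{\Eb}{\Gb}:=\sum_{j=0}^m\inp{E_j}{G_j}.$$
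Note that $\inp{A^*}{B^*}=\inp AB$. Let $G=U\Sigma V^H=\sum_i\sigma_iu_iv_i^H$ be a compact singular value decomposition, so that all $\sigma_i>0$. We define a dual norm $\|G\|_{M'}$ and a matrix $\widehat G$ by
$$\begin{array}{lll}
\|G\|_{F'}:=\|G\|_F, & \widehat G:=G & \mbox{if } M=F,\\[3pt]
\|G\|_{2'}:=\sum_i\sigma_i, & \widehat G:=\|G\|_{2'}\,UV^H & \mbox{if } M=2,
\end{array}$$
with $\widehat 0:=0$. The factor $UV^H$ depends only on $G$, being the product of $G$ and the pseudoinverse of $(G^HG)^{1/2}$. For a polynomial $\Gb$ we put $\nrm{\Gb}_{M'}:=(\sum_j\|G_j\|_{M'}^2)^{1/2}$ and $\widehat\Gb(z):=\sum_jz^j\widehat G_j$.

\begin{lemma}\label{lem:dual}
For $\Eb,\Gb\in\Poly$ we have
\begin{equation}\label{eq:holder}
\inp{\Eb}{\Gb}\leq\sum_{j=0}^m\|E_j\|_M\|G_j\|_{M'}\leq\nrm{\Eb}_M\nrm{\Gb}_{M'},
\end{equation}
and $\nrm{\widehat\Gb}_M^2=\inp{\widehat\Gb}{\Gb}=\nrm{\Gb}_{M'}^2$. If $\Gb\in\St$ then $\widehat\Gb\in\St$.
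\end{lemma}

\pf For $M=F$ only the Cauchy--Schwarz inequality is involved. For $M=2$ we have $\inp EG=\sum_i\sigma_i\,\re(u_i^HEv_i)\leq\|E\|_2\|G\|_{2'}$, with equality for $E=\widehat G$, and $\|\widehat G\|_2=\|G\|_{2'}$. Now sum over the coefficients. Finally, the map $X\mapsto\ep X^*$ turns a compact singular value decomposition of $G$ into one of $\ep G^*$, so it commutes with $G\mapsto\widehat G$.\eproof

\section{Structured backward error of an approximate eigenpair}\label{sec:main}

Fix $M\in\{F,2\}$, $\lam\in\C$ and a unit vector $x$. Let $\xt:=\overline x$ if $*=T$ and $\xt:=x$ if $*=H$. Every $y\in\C^n$ has the orthogonal splitting
$$y=t\xt+w,\qquad t=x^*y,\quad x^*w=0.$$
We denote the component $w$ of the residual by $r_\perp$, so that $\|r_\perp\|_2^2=\|r\|_2^2-|x^*r|^2$. With $0^0:=1$, set
\begin{equation}\label{eq:const}
p_\pm(\lam):=\frac14\sum_{j=0}^m|\lam^j\pm\lam^{m-j}|^2,\qquad
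\nu_F:=\frac12\sum_{j=0}^m|\lam|^{2j},\qquad \nu_2:=p_+(|\lam|).
\end{equation}
Both $\nu_F$ and $\nu_2$ are positive. For $y\in\C^n$ let $\Gb_y\in\St$ be the polynomial with coefficients
$$G_j:=\tfrac12\big(B_j+\ep B_{m-j}^*\big),\qquad B_j:=\lb^j\,yx^H,\qquad j=0:m.$$

\begin{lemma}\label{lem:key}
For all $\Eb\in\St$ and $y=t\xt+w$ we have
\begin{gather}
\inp{\Eb(\lam)x}{y}=\inp{\Eb}{\Gb_y},\label{eq:adj}\\
q(y):=\nrm{\Gb_y}_{M'}^2=\frac14\sum_{j=0}^m|g_j(t)|^2+\nu_M\|w\|_2^2,\label{eq:q}
\end{gather}
where $g_j(t):=\lb^jt+\ep(\lb^{m-j}t)^*$.
\end{lemma}

\pf The left side of (\ref{eq:adj}) is $\sum_j\inp{E_j}{B_j}$. Since $\inp{E_j}{\ep B_{m-j}^*}=\inp{E_{m-j}}{B_{m-j}}$, so is the right side.

Next, $(\xt x^H)^*=\xt x^H$ and $(wx^H)^*=\xt w^*$, whence
\begin{equation}\label{eq:G}
2G_j=g_j(t)\,\xt x^H+\lb^j\,wx^H+\ep(\lb^{m-j})^*\,\xt w^*.
\end{equation}
If $w=0$, this matrix has rank at most one and (\ref{eq:q}) is clear. Otherwise let $u:=w/\|w\|_2$. The columns $\xt,u$ are orthonormal, so are the rows $x^H,u^*$, and
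\begin{equation}\label{eq:K}
2G_j=\begin{bmatrix}\xt&u\end{bmatrix}K_j\begin{bmatrix}x^H\\u^*\end{bmatrix},\qquad
K_j:=\begin{bmatrix}g_j(t)&\ep(\lb^{m-j})^*\|w\|_2\\ \lb^j\|w\|_2&0\end{bmatrix}.
\end{equation}
The singular values of a $2\times2$ matrix $K$ satisfy $(\sigma_1+\sigma_2)^2=\|K\|_F^2+2|\det K|$. Hence
\begin{align*}
4\|G_j\|_{F'}^2&=|g_j(t)|^2+\big(|\lam|^{2j}+|\lam|^{2(m-j)}\big)\|w\|_2^2,\\
4\|G_j\|_{2'}^2&=|g_j(t)|^2+\big(|\lam|^{j}+|\lam|^{m-j}\big)^2\|w\|_2^2.
\end{align*}
Summing over $j$ gives (\ref{eq:q}).\eproof

The quantities $g_j(t)$ and $w$ are real-linear in $y$. So (\ref{eq:q}) says that $q(y)=\inp{Qy}{y}$ for a self-adjoint positive semidefinite operator $Q$ on the real inner product space $\C^n$. This is all that the next proof uses about $q$.

\begin{theorem}\label{thm:main}
Let $\Pb\in\St$, $\lam\in\C$, $\|x\|_2=1$ and $r:=-\Pb(\lam)x$. The equation $Qy=r$ is solvable, and for any solution $y$,
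$$\eta_M^\St(\lam,x,\Pb)^2=\inp ry=q(y).$$
The minimal perturbations are exactly the $\Eb\in\St$ with
\begin{equation}\label{eq:opt}
\nrm{\Eb}_M^2=\inp{\Eb}{\Gb_y}=q(y),
\end{equation}
and $\widehat\Gb_y$ is one of them.
\end{theorem}

\pf If $Qv=0$ then $\Gb_v=0$, and (\ref{eq:adj}) with $\Eb=-\Pb$ gives $\inp rv=0$. Thus $r$ is orthogonal to the kernel of $Q$, and a solution $y$ exists.

If $\Eb\in\St$ and $\Eb(\lam)x=r$, then (\ref{eq:adj}) and (\ref{eq:holder}) give
\begin{equation}\label{eq:lower}
q(y)=\inp ry=\inp{\Eb}{\Gb_y}\leq\nrm{\Eb}_M\,q(y)^{1/2},
\end{equation}
so $\nrm{\Eb}_M^2\geq q(y)$.

Now let $\Eb\in\St$ satisfy (\ref{eq:opt}), as $\widehat\Gb_y$ does by Lemma~\ref{lem:dual}. For every $v\in\C^n$,
$$2\inp{\Eb(\lam)x}{v}=2\inp{\Eb}{\Gb_v}\leq2\,q(y)^{1/2}q(v)^{1/2}\leq q(y)+q(v),$$
with equality at $v=y$. Hence $y$ minimizes $v\mapsto\inp{Qv}{v}-2\inp{\Eb(\lam)x}{v}$. The gradient vanishes there, that is, $\Eb(\lam)x=Qy=r$. So $\Eb$ attains the lower bound. Conversely, a minimal perturbation satisfies (\ref{eq:opt}) by (\ref{eq:lower}).\eproof

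It remains to read off $Q$ from (\ref{eq:q}). Below, a fraction with zero denominator always has zero numerator, because $r$ lies in the range of $Q$. Such a fraction is taken to be $0$.

\subsection{$T$-palindromic and $T$-anti-palindromic polynomials}

\begin{theorem}\label{thm:T}
Let $*=T$ and $\Pb\in\St$. Let $s=+$ if $\ep=1$ and $s=-$ if $\ep=-1$. For $\lam\in\C$, $\|x\|_2=1$, $r:=-\Pb(\lam)x$ and $M\in\{F,2\}$,
$$\eta_M^\St(\lam,x,\Pb)^2=\frac{|x^Tr|^2}{p_s(\lam)}+\frac{\|r\|_2^2-|x^Tr|^2}{\nu_M}.$$
\end{theorem}

\pf Here $|g_j(t)|=|\lam^j+\ep\lam^{m-j}|\,|t|$, so $Q(t\xt+w)=p_s(\lam)t\xt+\nu_Mw$. Apply Theorem~\ref{thm:main} with
\begin{equation}\label{eq:yT}
y=\frac{x^Tr}{p_s(\lam)}\,\xt+\frac{r_\perp}{\nu_M}.
\end{equation}
\eproof

\subsection{$H$-palindromic and $H$-anti-palindromic polynomials}

\begin{theorem}\label{thm:H}
Let $*=H$, $\Pb\in\St$, $\lam\in\C$, $\|x\|_2=1$ and $r:=-\Pb(\lam)x$. Choose $\omega$ with $|\omega|=1$ and $\ep\lam^m=\omega^2|\lam|^m$, and write $x^Hr=\omega(\rho_1+i\rho_2)$ with $\rho_1,\rho_2$ real. For $M\in\{F,2\}$,
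$$\eta_M^\St(\lam,x,\Pb)^2=\frac{\rho_1^2}{p_+(|\lam|)}+\frac{\rho_2^2}{p_-(|\lam|)}+\frac{\|r\|_2^2-|x^Hr|^2}{\nu_M}.$$
\end{theorem}

\pf For $t=\omega(t_1+it_2)$ with $t_1,t_2$ real,
\begin{align*}
|g_j(t)|^2&=\big(|\lam|^{2j}+|\lam|^{2(m-j)}\big)|t|^2+2\,\re(\ep\lb^mt^2)\\
&=\big(|\lam|^j+|\lam|^{m-j}\big)^2t_1^2+\big(|\lam|^j-|\lam|^{m-j}\big)^2t_2^2.
\end{align*}
So $Q$ multiplies $\omega x$ by $p_+(|\lam|)$, $i\omega x$ by $p_-(|\lam|)$, and $w$ by $\nu_M$. Apply Theorem~\ref{thm:main} with
\begin{equation}\label{eq:yH}
y=\omega\Big(\frac{\rho_1}{p_+(|\lam|)}+\frac{i\rho_2}{p_-(|\lam|)}\Big)x+\frac{r_\perp}{\nu_M}.
\end{equation}
\eproof

\begin{remark}\rm
Weighted norms $(\sum_j\|E_j\|_M^2/\theta_j)^{1/2}$ with $\theta_j=\theta_{m-j}>0$ need no new argument. The dual norm becomes $(\sum_j\theta_j\|G_j\|_{M'}^2)^{1/2}$ and $\widehat G_j$ becomes $\theta_j\widehat G_j$. Theorems~\ref{thm:T} and~\ref{thm:H} then hold with the factor $\theta_j$ inserted in the sums (\ref{eq:const}).
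\end{remark}

\subsection{Minimal perturbations}

Let $y=t\xt+w$ be the vector (\ref{eq:yT}) or (\ref{eq:yH}), and let $G_j$ be given by (\ref{eq:G}).

\begin{corollary}\label{cor:min}
For $M=F$ the only minimal perturbation is $\Gb_y$. For $M=2$ the minimal perturbations are the polynomials $\widehat\Gb_y+\Zb$ with $\Zb\in\St$ and
$$G_j^HZ_j=0,\qquad Z_jG_j^H=0,\qquad\|Z_j\|_2\leq\|G_j\|_{2'},\qquad j=0:m.$$
In the latter case $\widehat G_j=G_j$ if $\lam=0$ or $w=0$. Otherwise
$$\widehat G_j=\frac{g_j(t)}2\,\xt x^H+\frac{|\lam|^j+|\lam|^{m-j}}2\big(\beta_jwx^H+\gamma_j\xt w^*\big)-\frac{\overline{g_j(t)}\,\beta_j\gamma_j}{2}\,\frac{ww^*}{\|w\|_2^2},$$
where $\beta_j:=(\lb/|\lam|)^j$ and $\gamma_j:=\ep\beta_{m-j}^*$.
\end{corollary}

\pf For $M=F$, (\ref{eq:opt}) gives $\nrm{\Eb-\Gb_y}_F^2=q(y)-2q(y)+q(y)=0$.

Let $M=2$ and $\mu_j:=\|G_j\|_{2'}$. Condition (\ref{eq:opt}) says that $\nrm{\Eb}_2=\nrm{\Gb_y}_{2'}$ and that (\ref{eq:holder}) holds with equality. Equivalently, for each $j$ we have $\|E_j\|_2=\mu_j$ and $\re(u_i^HE_jv_i)=\mu_j$ for all pairs $u_i,v_i$ in a compact singular value decomposition of $G_j$. Given $\|E_j\|_2=\mu_j$, the last equation is equivalent to $E_jv_i=\mu_ju_i$ and $E_j^Hu_i=\mu_jv_i$. These equations say that $Z_j:=E_j-\widehat G_j$ satisfies $Z_jG_j^H=0$ and $G_j^HZ_j=0$. For such $Z_j$ we have $\|E_j\|_2=\max\{\mu_j,\|Z_j\|_2\}$, which proves the description.

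If $\lam=0$ or $w=0$, then $G_j$ has rank at most one and $\widehat G_j=G_j$. Otherwise $K_j$ in (\ref{eq:K}) is invertible. Its singular value decomposition shows that $\widehat K_j=K_j+|\det K_j|(K_j^H)^{-1}$, which expands to the stated expression.\eproof

\begin{remark}\rm
For $M=2$ there are infinitely many minimal perturbations if $n\geq3$ and $r\neq0$. Indeed, choose a unit vector $v$ with $x^Hv=w^*v=0$ and take $Z_j=\delta_j(v^H)^*v^H$. If $w=0$, let $\delta_j=c\,g_j(t)/2$. If $w\neq0$, let $\delta_0=\ep\delta_m=c\|w\|_2/2$ and let the other $\delta_j$ vanish. Every $c\in[0,1]$ is admissible. In contrast, if $n=2$, $\lam\neq0$ and $r_\perp\neq0$, all $G_j$ are invertible and the minimal perturbation is unique.
\end{remark}

\section{Structured backward error and the earlier formulas}\label{sec:compare}

In the notation of \cite{Adh}, $p_\pm(\lam)=\|\Pi_\pm(\Lambda_m)\|_2^2$ and $N:=2\nu_F=\|\Lambda_m\|_2^2$. Theorem~3.2 of that paper writes the squared backward error for $*=T$ as $a\|r\|_2^2+b|x^Tr|^2$. Our Theorem~\ref{thm:T} has this form with
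$$a=1/\nu_M,\qquad a+b=1/p_s(\lam),$$
and $b$ is immaterial when $p_s(\lam)=0$. For $M=F$ this confirms the entries of \cite{Adh} for odd $m$, the anti-palindromic entry for even $m$ wherever it is defined, and the palindromic entry for even $m$ and $\lam=\pm1$.

For $*=H$ and $|\lam|=1$ we have $p_-(1)=0$ and $p_+(1)=\nu_2=N=m+1$. Theorem~\ref{thm:H} then gives $(2\|r\|_2^2-|x^Hr|^2)/(m+1)$ for $M=F$ and $\|r\|_2^2/(m+1)$ for $M=2$, in agreement with \cite[Theorem 3.6]{Adh}.

For $|\lam|\neq1$, $\ep=1$ and odd $m$, that theorem has $2\|\widehat r\|_2^2$ in place of our first two terms. Here $\widehat r=\mathcal H^\dagger\xi$, the vector $\xi$ is $x^Hr$ viewed in $\mathbb R^2$, and $\mathcal H=[H_0\ \cdots\ H_{(m-1)/2}]$, where $H_j^T$ is the real matrix of $t\mapsto g_j(t)$. The two expressions are equal. Indeed, $\frac12\mathcal H\mathcal H^T$ is the matrix of the positive definite form $\frac14\sum_{j=0}^m|g_j(t)|^2$, and $2\|\widehat r\|_2^2=\xi^T(\frac12\mathcal H\mathcal H^T)^{-1}\xi$.

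There are two substantive discrepancies.

\medskip
\noindent{\bf The spectral norm.} Let $k_j$ and $\ell_j$ be the larger and the smaller of $|\lam|^j$ and $|\lam|^{m-j}$, and let $W:=\sum_jk_j^2$. The coefficient of $\|r_\perp\|_2^2$ in \cite{Adh} is $W/N^2$. (We evaluate $\|\Pi_+\pm\Pi_-\|_2$ by the identities listed in that paper; evaluating it from the definition gives a still larger coefficient.) Now
$$N=\sum_{j=0}^m\frac{k_j^2+\ell_j^2}2\leq\sum_{j=0}^mk_j\,\frac{k_j+\ell_j}2\leq(W\nu_2)^{1/2}.$$
Both steps are equalities if $|\lam|\in\{0,1\}$, and otherwise the first is strict. So $W/N^2$ equals the true coefficient $1/\nu_2$ for $|\lam|\in\{0,1\}$ and exceeds it for all other $\lam$. The cause is that \cite{Adh} completes the first row and column that are optimal for the Frobenius norm, and these need not be optimal for the spectral norm.

\begin{example}\rm
Let $\Pb(z)=-(1+z)\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, which is regular and both $T$- and $H$-palindromic. Take $\lam=2$ and $x=e_1$, so that $r=3e_2$. Both theorems of \cite{Adh} give $(\eta_2^\St)^2=9W/N^2=72/25$. However, $\Eb=-\Pb$ is admissible and $\nrm{\Eb}_2^2=2$. Theorems~\ref{thm:T} and~\ref{thm:H} give $9/\nu_2=2$.
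\end{example}

\noindent{\bf Even degree.} For $*=T$, $\ep=1$, even $m$ and $\lam\neq\pm1$, put $p:=p_+(\lam)$ and $d:=|\lam|^m$, so that $p\geq d$. The value of $a+b$ in \cite{Adh} is
$$\frac{4p-3d}{(2p-d)^2}=\frac1p+\frac{d(p-d)}{p(2p-d)^2},$$
which is too large whenever $\lam^m\notin\{0,-1\}$. The cause is a least squares problem that gives the middle coefficient, which occurs once in $\nrm{\cdot}_M$, the same weight as the others, which occur twice. The same happens for $*=H$ and $|\lam|\neq1$. There the correct term is $2\|\widehat r\|_2^2$, computed after multiplying the last column $H_{m/2}$ of $\mathcal H$ by $\sqrt2$. This change makes $\frac12\mathcal H\mathcal H^T$ again the matrix of $\frac14\sum_j|g_j(t)|^2$.

\begin{example}\rm
Let $n=1$, $\Pb(z)=-(5+4z+5z^2)$, $\lam=2$ and $x=1$, so that $r=33$. For either norm and either choice of $*$, the formulas of \cite{Adh} give a squared backward error of at least $54\cdot33^2/29^2>69$. However, $\Eb=-\Pb$ is admissible and $\nrm{\Eb}_M^2=66$. Theorems~\ref{thm:T} and~\ref{thm:H} give $33^2/p_+(2)=66$.
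\end{example}

\section{Conclusion}

For the four complex palindromic structures and the norms $\nrm{\cdot}_F$ and $\nrm{\cdot}_2$, the structured backward error of a finite eigenpair is found by inverting the quadratic form (\ref{eq:q}). The structure affects only the part of this form along $\xt$, and the norm affects only the constant $\nu_M$. The minimal perturbations come from the equality case of the same argument. We have not revisited the choice of linearizations discussed in \cite[Section 4]{Adh}.

\end{document}
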